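# Safe Model-based Reinforcement Learning without Resets: Which Lyapunov Functions Can Be Verified from the Inside?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov-based safe reinforcement learning certifies a level set, collects data inside it, and uses the data to certify a larger one. Its exploration guarantees assume that the system can be brought to every certified state. We ask which Lyapunov functions still allow learning when all data come from one trajectory that stays in the certified set. For standard classes of systems with fewer inputs than states, the decrease condition itself makes part of each level set unreachable. Consequently, every fixed Lyapunov function stalls once the prior uncertainty is large enough.

Our main result is a converse theorem with the quantifiers exchanged. For any amount of prior uncertainty, the value function plus a slightly reduced *cost-to-come* lets a single trajectory certify the optimal policy of a nonlinear system, up to the first nontrivial local minimum of the round-trip cost. We also determine the price. For a feedback linearizable system with controllability index $\kappa$ and Lipschitz uncertainty $L$, the best stability margin that can be maintained during learning is $\Theta(L^{1-\kappa})$. On an inverted pendulum, modest uncertainty confines a learner with the LQR value function to its initial range of angles. The new functions certify any compact set of states that the pendulum can visit and return from without falling.

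## 1 Introduction

A controller that learns on a physical system has to be able to recover from its own experiments. Berkenkamp, Turchetta, Schoellig and Krause [1] ensure this with a Lyapunov function. They find a level set on which the function decreases for all plausible dynamics, and they admit only actions that keep the state in this set. New data then enlarge the set. The Lyapunov function is an input to the method, and they propose the value function as a candidate. Their exploration theorem assumes, as they point out, that any state of the current level set can be reached.

Consider what this means for an inverted pendulum. The certified state with the largest angle must be swinging back towards the upright position, since otherwise it could not move into the interior of the level set. A moment earlier, its angle was therefore larger still. This state can only be reached from outside the certified set. The learner has to verify the decrease condition there, and the same condition prevents it from collecting data there.

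In this paper, we ask which Lyapunov functions can be verified from inside their own level sets. Whether learning is possible at all turns out to depend on this choice. A good choice accounts for the cost of getting to a state as well as the cost of returning from it.

**Related work.** Regions of attraction are learned from experiments at chosen states in [1, 2], and [3] adapts the Lyapunov function to the shape of the region. Recent work on the largest safely explorable zone also permits arbitrary initial states [4]. That [1] effectively relies on resets is noted in [5]. We are not aware of an analysis of what the method can achieve without them.

In *finite* decision processes, safe exploration has been built on the ability to reach a state and to return [6, 7]. In *continuous* spaces, predictive controllers avoid resets by planning excursions that end in a terminal set [8]. The closest guarantee is that of [9], which explores a connected set of safe finite-horizon policies and gives sample bounds under noise. There the terminal set may grow, but is not proved to, and its controllability from within is assumed. We prove growth of the certified invariant set itself, without leaving it and without that assumption.

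For *known* affine systems, Helwa and Caines showed that controllability within a polytope requires backward as well as forward invariance; see [10, Theorem 3.1]. Theorem 1(i) is a relative of this fact, and its degree argument is in the tradition of Brockett [11]. The cost-to-go and cost-to-come are the extremal Riccati solutions of Willems [12] in the linear case, and are analogous to the energy functions of nonlinear balancing [13]. The set where both are finite is essentially a control set [14]. Our contribution is their use for learning.

**Our contributions.** We show that no fixed Lyapunov function works for all levels of uncertainty (Theorem 1), and we find the radius at which Matérn models stall (Theorem 2). For every level of uncertainty, we then construct a Lyapunov function that does work (Theorem 3). We give matching bounds on the stability margin that can be kept while learning, where the impossibility result allows the Lyapunov function to change at every step (Theorem 4). Lastly, we work out both sides for the torque-limited pendulum.

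## 2 Background and Assumptions

We study a single trajectory of the system

$$x_{t+1}=f(x_t,u_t)=h(x_t,u_t)+g(x_t,u_t),\qquad x_0=0, \tag{1}$$

where $f\colon\mathbb R^q\times\mathcal U\to\mathbb R^q$, the prior model $h$ is known and Lipschitz, and the error $g$ is unknown. The admissible states $\mathcal X\subset\mathbb R^q$ and the actions $\mathcal U\subset\mathbb R^p$ are compact neighborhoods of the origin. We call $z=(x,u)$ a *pair*. Norms are Euclidean.

**Model assumptions.** Prior knowledge takes the form of a class of models.

**Assumption 1** (continuity). *The learner knows a class $\mathcal F\ni f$ of $L_f$-Lipschitz maps that vanish at $(0,0)$.*

Two such classes appear in [1]. In $\mathcal F_{\rm Lip}(L)$, the error has Lipschitz constant at most $L$. In $\mathcal F_\nu(B_g)$, it has norm at most $B_g$ in the reproducing kernel Hilbert space of a Matérn kernel with smoothness $\nu>1$. Componentwise, this space is the restriction of the Sobolev space $H^{\nu+(q+p)/2}(\mathbb R^{q+p})$, with an equivalent norm [15]. When we let $L$ or $B_g$ grow, $f$ and $h$ stay fixed.

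The learner observes the state. At time $n$, the plausible models $\mathcal F_n$ are the members of $\mathcal F$ that agree with $f$ at $z_0,\dots,z_{n-1}$.

**Initial safe policy.** As in [1], learning starts from a local controller.

**Assumption 2** (safe start). *The learner knows a compact neighborhood $\mathcal S_0\subset\mathcal X$ of the origin and a policy $\pi_{\rm init}$ under which all trajectories from $\mathcal S_0$ stay in $\mathcal S_0$ and converge to the origin.*

**Lyapunov function.** A Lyapunov function is a continuous $v\colon\mathbb R^q\to[0,\infty)$ that vanishes exactly at the origin. Its level sets are $\mathcal V(c)=\{v\le c\}$. The tightest valid upper bound on its next value is

$$\bar v_n(z)=\sup_{\tilde f\in\mathcal F_n}v(\tilde f(z)).$$

A *certificate* at time $n$ is a triple $(v,c,\pi)$ with $c\ge0$ and $\mathcal V(c)\subset\mathcal X$ such that, for some $\mu>0$,

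$$\bar v_n(x,\pi(x))\le v(x)-\mu\qquad\text{for all }x\in\mathcal V(c)\setminus\mathcal S_0. \tag{2}$$

This is the test of [1] without discretization error. Its *backup policy* uses $\pi$ outside $\mathcal S_0$ and $\pi_{\rm init}$ inside, and makes $\mathcal S_0\cup\mathcal V(c)$ a region of attraction. A certificate remains valid when data are added or $c$ is lowered.

A *level-set learner* holds a certificate $(v_n,c_n,\pi_n)$ at each time $n$ and acts so that $x_{n+1}\in\mathcal S_0\cup\{v_n\le c_n\}$. It *certifies* a set if that set lies in $\{v_n\le c_n\}$ for some $n$. It *uses* $v$ if $v_n=v$ for all $n$. We place no limit on its computation.

## 3 Theory

We first fix the Lyapunov function and show that learning stalls. Next, we fix the model class and construct a Lyapunov function for it. Lastly, we quantify the margin that this costs. The positive results use Algorithm 1 in Sec. 4. All proofs are in Appendix A.

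**Unreachable states.** The obstruction described for the pendulum holds much more generally.

**Theorem 1.** *Let $v$ be a Lyapunov function with $\mathcal V(c)\subset\mathcal X$ and $v<c$ on $\mathcal S_0$. Suppose that one of the following holds.*

*(a) $f(x,u)=a(x)+Gu$ with $\operatorname{rank}G<q$, and $\min_u v(f(x,u))<c$ on $\mathcal V(c)$.*

*(b) $f$ is obtained by sampling $\dot x=a(x)+G(x)u$ with inputs held constant. Here $a$ and $G$ are Lipschitz, and $G(x)$ has rank $p<q$ everywhere. The function $v$ is $C^1$ with no critical point in $\mathcal V(c)\setminus\{0\}$, and $\min_u\nabla v^{\mathrm T}(a+Gu)<0$ wherever $v=c$. The sampling period is sufficiently small, depending on these data.*

*Then:*

*(i) Some $x^*\in\mathcal V(c)\setminus\mathcal S_0$ lies outside $f(\mathcal V(c)\times\mathcal U)$.*

*(ii) For $\mathcal F_{\rm Lip}(L)$ or $\mathcal F_\nu(B_g)$ with a sufficiently large bound, every level-set learner that uses $v$ has $c_n<c$ for all $n$.*

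With resets, a large bound only slows learning down. Suppose that a continuous policy $\pi$ strictly decreases $v$, and that $v$ has no local minimum besides the origin. Then dense samples of $(x,\pi(x))$ on one level set certify a slightly larger one, whatever $L_f$ is. Theorem 1 says that without resets, even infinitely many samples do not suffice.

For Matérn models we can locate the stall.

**Theorem 2.** *Let $p<q$, and let $\nu>1$ be a non-integer. Suppose that $f$ is differentiable at the origin with Jacobian $(A,G)$, and that $|f(0,u)|\ge\alpha|u|$ on $\mathcal U$ for some $\alpha>0$. Let $v(x)=x^{\mathrm T}Px+o(|x|^2)$ be a Lyapunov function with $\mathcal V(c)$ bounded for some $c>0$, where $P\succ0$ and $(A+GK)^{\mathrm T}P(A+GK)\prec P$ for some $K$. Put $\varrho=B_g^{-1/(\nu-1)}$. There are constants $C$ and $B_0$, independent of $\mathcal S_0$, such that the following holds for $\mathcal F_\nu(B_g)$ with $B_g\ge B_0$.*

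*(i) If $\mathcal S_0\subset\{|x|\le\varrho\}$, every level-set learner that uses $v$ has $\sqrt{c_n}<C\varrho$ for all $n$.*

*(ii) Knowledge of $f$ on an arbitrarily small neighborhood of $(0,0)$ already certifies the level $\sqrt c=\varrho/C$.*

Thus, unlimited exploration gains only a constant factor in radius over a local analysis at the equilibrium. This applies in particular to LQR value functions with positive definite weights.

**Round trips.** We now choose the Lyapunov function after the model class. Let $r(x,u)\ge0$ be a continuous cost that vanishes exactly at $(0,0)$. We consider trajectories of $f$ in $\mathcal X$, without discounting. The *cost-to-go* $J^+(x)$ is the infimal cost of an infinite trajectory from $x$. The *cost-to-come* $J^-(x)$ is the infimal cost of a finite trajectory from the origin to $x$. Both may be infinite. The round-trip costs of a state and of a pair are

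$$w(x)=J^-(x)+J^+(x),\qquad W(x,u)=J^-(x)+r(x,u)+J^+(f(x,u)).$$

By dynamic programming,

$$w(x)=\min_u W(x,u),\qquad w(f(z))\le W(z). \tag{3}$$

A policy is *optimal* if it attains this minimum.

**Assumption 3** (round trips). *The map $f$ is $C^1$ near the origin with a controllable linearization, and each $f(\cdot,u)$ is an open map. For a given $\bar c>0$, the set $\Omega=\{w\le\bar c\}$ lies in the interior of $\mathcal X$, and $W$ has no local minimum with value in $(0,\bar c]$.*

Openness holds for every sampled differential equation with Lipschitz right-hand side. The last condition plays the role of the nonvanishing gradient assumed in [1]. It is automatic when $f$ is linear and $\mathcal X$, $\mathcal U$ and $r$ are convex, because $W$ is then convex.

**Theorem 3.** *Under Assumptions 1–3, for every $\epsilon\in(0,\bar c/3)$ there is a nondecreasing, piecewise linear function $\delta$ with values in $[0,\epsilon]$ such that*

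$$v=\min\big\{J^++J^--\delta(J^-),\ \bar c-\epsilon\big\} \tag{4}$$

*is a Lyapunov function with the following property. Run Algorithm 1 with $v$, the target level $\bar c-2\epsilon$, and any policy class that contains an optimal policy. Then it certifies $\{w\le\bar c-3\epsilon\}$ after finitely many steps. The same holds for every Lyapunov function that is sufficiently close to $v$ in the supremum norm.*

The construction lies between two functions that both fail. The choice $\delta(j)=j$ gives the value function, which decreases but has unreachable states in its level sets. The choice $\delta=0$ gives $w$. Its level sets consist of round trips and can be explored, but it need not decrease strictly.

In between, a state with cost-to-come $j$ exceeds the explorable level of $w$ by at most $\delta(j)$, while $v$ decreases there by at least $\delta(j+r)-\delta(j)$. If $\delta$ starts small and grows quickly enough, the decrease covers the extrapolation error. Only $\delta$ depends on the model class.

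The certified set is essentially maximal when Assumption 3 holds for all $\bar c$. Theorem 3 then covers every compact subset of $\{w<\infty\}$. Conversely, for $\mathcal F_{\rm Lip}(L)$ no level-set learner certifies a state farther than $O(1/L)$ from $\mathcal S_0\cup\{w<\infty\}$ (Lemma 3).

**Stability margins.** The function (4) may decrease very slowly. We show that some loss of this kind is necessary. Since the amount of decrease depends on the scaling of $v$, we measure it in the state space. The *clearance* of a certificate is the largest $m$ such that $\mathcal V(c)$ contains the ball of radius $m$ around $f(x,\pi(x))$ for all $x\in\mathcal V(c)\setminus\mathcal S_0$. It is the size of the disturbance that the level set tolerates.

**Assumption 4** (feedback linearizability). *There are bi-Lipschitz changes of coordinates $\xi=T(x)$ of $\mathbb R^q$ and $(x,u)\mapsto(T(x),b)$ of $\mathbb R^{q+p}$, both fixing the origin, in which (1) reads*

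$$\xi_1^+=b,\qquad \xi_{k+1}^+=E_k\xi_k\quad(1\le k<\kappa).$$

*Here $\kappa\ge2$, the blocks $\xi_k$ have dimensions $p=p_1\ge\dots\ge p_\kappa\ge1$, and $E_k$ keeps the first $p_{k+1}$ coordinates.*

This is the Brunovský form with controllability index $\kappa$. It covers all controllable linear systems with $p<q$ independent inputs, and the pendulum of Sec. 4.

**Theorem 4.** *Under Assumptions 2 and 4, let $R$ be such that $\mathcal S_0\subset\{|\xi|<R\}$ and all pairs with $|\xi|,|b|\le2R$ lie in $\mathcal X\times\mathcal U$. Let $\mathcal K=\{|\xi|\le R\}$. There is a constant $C$ such that the following holds for $\mathcal F_{\rm Lip}(L)$ and all sufficiently large $L$.*

*(i) Every level-set learner that certifies $\mathcal K$ holds, at some time, a certificate with clearance at most $CL^{1-\kappa}$.*

*(ii) With a weighted Euclidean norm of $\xi$ as its Lyapunov function and a fixed Lipschitz policy, Algorithm 1 certifies $\mathcal K$, and all its certificates have clearance at least $L^{1-\kappa}/C$.*

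Part (i) allows nonconvex and data-dependent Lyapunov functions, as well as discontinuous policies. By part (ii), this freedom gains only a constant factor. With resets, one fixed weighted norm works for all $L$ and has constant clearance. The factor $L^{1-\kappa}$ is therefore the price of having to travel to the data.

**Remark 1.** Theorems 1(ii) and 2(i) extend to the noisy measurements of [1]. Suppose that the confidence bounds fail with probability at most $\zeta$ under each model in $\mathcal F$ that satisfies Assumption 2. Each proof uses one fixed alternative $\tilde f$, equal to $f$ on $\mathcal S_0\times\mathcal U$. Run the learner on $f$ and on $\tilde f$ with the same randomness. If neither run has a failure, the proof applies verbatim. The conclusions thus hold with probability at least $1-2\zeta$.

## 4 Implementation and Example

Once the Lyapunov function is well chosen, a very simple exploration rule suffices. Fix a countable dense subset of $\mathcal U$, and a list in which every finite sequence of its elements occurs infinitely often.

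> **Algorithm 1** (single-trajectory Lyapunov learning)
>
> **Input:** Lyapunov function $v$, policy class $\Pi$, target level $c^*$. Start with the level $0$.
>
> For rounds $i=1,2,\dots$:
> 1. Follow the backup policy until $x\in\mathcal S_0$ and $|x|\le1/i$.
> 2. If $(v,c^*,\pi)$ is a certificate for some $\pi\in\Pi$, adopt it and stop.
> 3. Otherwise, adopt a certificate $(v,c,\pi)$ with $\pi\in\Pi$ whose level is within $1/i$ of the supremum of such levels.
> 4. Apply the actions of the $i$-th sequence in order, updating the model. Abandon the sequence before the first action that fails the test $\bar v_n(x,u)\le c$.

The test in step 4 is that of [1, Algorithm 1]. It makes Algorithm 1 a level-set learner for every candidate $v$, so a poor candidate cannot compromise safety.

As in other converse theorems, the function (4) depends on the true dynamics. A learner with unlimited computation need not be given it. It can accept any action that passes the test for *some* certificate, and adopt that certificate. The proof of Lemma 1 still applies, because it only requires that actions which pass the test for (4) are accepted.

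**Inverted pendulum.** Consider the normalized, discretized pendulum

$$\theta^+=\theta+\Delta\omega,\qquad\omega^+=\omega+\Delta(\sin\theta+u),\qquad|u|\le\sin\bar\theta,$$

with $0<\bar\theta<\pi/2$ and $0<\Delta\le1/2$. Let $\mathcal X=\{|\theta|\le\pi/2,\ |\omega|\le\pi/\Delta\}$ and $r=\theta^2+\omega^2+u^2$. Up to a factor, the LQR value function of the continuous-time linearization is

$$v_{\rm LQR}=\sqrt2\,\theta^2+2\theta\omega+\omega^2 .$$

**Proposition 1.** *Let $\theta_{\max}=\max_{\mathcal S_0}|\theta|$.*

*(i) Suppose that the prior model is exact and that $\mathcal F=\mathcal F_{\rm Lip}(L)$ with $L\ge2.2\Delta$. Every level-set learner that uses $v_{\rm LQR}$ has $|\theta_n|\le\theta_{\max}$ for all $n$.*

*(ii) Assumption 3 holds for all $\bar c$. Hence, for any model class, every compact subset of $\{w<\infty\}$ is certified by Algorithm 1 with a function of the form (4).*

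The uncertainty in (i) is modest, since the gravity term alone has Lipschitz constant $\Delta$. The repair is also easy to interpret. In the continuous-time linearization, reversing time changes the sign of $\omega$. Adding the cost-to-come therefore cancels the cross term $2\theta\omega$, and the correction $\delta$ restores a small strict decrease.

## 5 Conclusion

Along a single trajectory, a Lyapunov function determines both which states are safe and which states can supply data. Strict decrease puts these roles in conflict. We showed that the conflict stops learning for fixed Lyapunov functions, that a corrected round-trip cost resolves it, and that the best margin for feedback linearizable systems is of order $L^{1-\kappa}$.

Our positive results assume exact state observations and give no bound on the learning time. Theorem 3 does not go past a local minimum of $W$. The quantitative impossibility results use uncertainty in unactuated coordinates, whereas Theorem 1 needs it in only one arbitrary coordinate.

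## References

[1] F. Berkenkamp, M. Turchetta, A. P. Schoellig, A. Krause. Safe model-based reinforcement learning with stability guarantees. NIPS, 2017.

[2] F. Berkenkamp, R. Moriconi, A. P. Schoellig, A. Krause. Safe learning of regions of attraction for uncertain, nonlinear systems with Gaussian processes. CDC, 2016.

[3] S. M. Richards, F. Berkenkamp, A. Krause. The Lyapunov neural network: Adaptive stability certification for safe learning of dynamical systems. CoRL, 2018.

[4] Y. Yang, Z. Zheng, S. E. Li. On the equilibrium between feasible zone and uncertain model in safe exploration. arXiv:2602.00636, 2026.

[5] M. Wendl, Y. As, M. Prajapat, A. Pollak, S. Coros, A. Krause. Safe exploration via policy priors. arXiv:2601.19612, 2026.

[6] T. M. Moldovan, P. Abbeel. Safe exploration in Markov decision processes. ICML, 2012.

[7] M. Turchetta, F. Berkenkamp, A. Krause. Safe exploration in finite Markov decision processes with Gaussian processes. NIPS, 2016.

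[8] T. Koller, F. Berkenkamp, M. Turchetta, A. Krause. Learning-based model predictive control for safe exploration. CDC, 2018.

[9] M. Prajapat, J. Köhler, M. N. Zeilinger, A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.

[10] M. K. Helwa, A. P. Schoellig. On the construction of safe controllable regions for affine systems with applications to robotics. arXiv:1610.01243, 2016.

[11] R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, 1983.

[12] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automatic Control* 16, 1971.

[13] J. M. A. Scherpen. Balancing for nonlinear systems. *Systems & Control Letters* 21, 1993.

[14] F. Colonius, W. Kliemann. *The Dynamics of Control*. Birkhäuser, 2000.

[15] M. Kanagawa, P. Hennig, D. Sejdinovic, B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

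[16] H. Amann. A note on degree theory for gradient mappings. *Proc. Amer. Math. Soc.* 85, 1982.

## A Proofs

### A.1 Unreachable states

**Proof of Theorem 1.** *(i), case (a).* Choose $e\ne0$ with $e^{\mathrm T}G=0$, and let $x^*$ maximize $e^{\mathrm T}x$ on $\mathcal V(c)$. Every $y$ with $v(y)<c$ is interior to $\mathcal V(c)$, so $e^{\mathrm T}y<e^{\mathrm T}x^*$. This applies to all of $\mathcal S_0$, and to one successor of each $x\in\mathcal V(c)$. Since $e^{\mathrm T}f(x,u)$ does not depend on $u$, no successor of $x$ equals $x^*$.

*(i), case (b).* We claim that $G^{\mathrm T}\nabla v$ vanishes at some $x^*$ with $v(x^*)=c$. Suppose not. The spaces $\ker G(x)^{\mathrm T}$ form a vector bundle of positive rank over the contractible space $\mathbb R^q$, so this bundle has a continuous unit section $e(x)$. Put

$$Y=GG^{\mathrm T}\nabla v+\eta e,\qquad\eta>0 .$$

The two summands are orthogonal, so $Y$ has no zero. For small $\eta$, compactness gives $\nabla v^{\mathrm T}Y>0$ on $\{v=c\}$. By linear homotopy, $Y$ and $\nabla v$ have the same Brouwer degree on $\{v<c\}$. The gradient of a $C^1$ function has index one at an isolated critical point that is a local minimum [16]. The degree is therefore one, and $Y$ has a zero, a contradiction.

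At $x^*$, the derivative $\nabla v^{\mathrm T}(a+Gu)$ does not depend on $u$, so it is negative for all $u$. By compactness of $\mathcal U$, this remains true on a neighborhood of $x^*$. For a small sampling period, every solution that ends at $x^*$ spends the entire period in that neighborhood. It thus starts at a state with $v>c$.

*(ii).* Choose $\chi\in C_c^\infty(\mathbb R^{q+p})$ that equals one on $\{x^*\}\times\mathcal U$ and zero on $(\mathcal S_0\cup f(\mathcal V(c)\times\mathcal U))\times\mathcal U$. For any unit vector $e$, put $\tilde f=f+M\chi e$, with $M$ so large that $\tilde f(x^*,u)\notin\mathcal X$ for all $u$. For a sufficiently large bound, $\tilde f\in\mathcal F$.

Suppose that $n$ is the first time with $c_n\ge c$. Then $x_0,\dots,x_n\in\mathcal V(c)$, so all these states lie in $\mathcal S_0\cup f(\mathcal V(c)\times\mathcal U)$. Hence $\tilde f\in\mathcal F_n$, and (2) fails at $x^*$. ∎

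**Proof of Theorem 2.** A linear change of state coordinates affects only the constants. We may thus assume that $P=I$ and $\rho=\|A+GK\|<1$. Fix $\rho<\rho_1<\rho_2<1$.

*(i).* Choose a unit vector $e$ with $e^{\mathrm T}G=0$. Then $|A^{\mathrm T}e|=|(A+GK)^{\mathrm T}e|\le\rho$. Put $s=C\varrho$, with $C$ so large that $\mathcal S_0\subset\{|x|\le\rho_1s\}$. As $B_g\to\infty$, we have $s\to0$ and

$$\{|x|\le\rho_2s\}\subset\mathcal V(s^2)\subset\{|x|\le(1+o(1))s\}.$$

If $L_0$ is the Lipschitz constant of the true $f$, then

$$|f(x,u)|\ge\alpha|u|-L_0|x|. \tag{5}$$

Suppose that $x$ and $f(x,u)$ both lie in $\mathcal V(s^2)$. Then (5) gives $|u|=O(s)$, and so $e^{\mathrm T}f(x,u)=e^{\mathrm T}Ax+o(s)\le\rho_1s$. Up to the first time with $c_n\ge s^2$, all visited states therefore satisfy $e^{\mathrm T}x\le\rho_1s$.

Let $M=(L_0+5)/\alpha$. Fix $\chi\in C_c^\infty(\mathbb R^{q+p})$ with values in $[0,1]$ that vanishes where $e^{\mathrm T}x\le\rho_1$ and equals one on $\{\rho_2e\}\times\{|u|\le M\}$. The model

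$$\tilde f(z)=f(z)+3s\,\chi(z/s)\,e$$

agrees with these data. By scaling of the Sobolev norm, the perturbation has norm at most $C's^{1-\nu}=C'C^{1-\nu}B_g$, with $C'$ independent of $s\le1$. Thus $\tilde f\in\mathcal F$ if we choose first $C$ and then $B_0$ large enough.

Consider $x^*=\rho_2se\in\mathcal V(s^2)\setminus\mathcal S_0$. If $|u|\le Ms$, then $e^{\mathrm T}\tilde f(x^*,u)\ge3s-\rho s-o(s)\ge2s$. Otherwise, (5) gives $|\tilde f(x^*,u)|\ge2s$. In both cases $v(\tilde f(x^*,u))>s^2\ge v(x^*)$. This contradicts (2) at the first time with $c_n\ge s^2$.

*(ii).* For non-integer $\nu$, the space $H^{\nu+(q+p)/2}$ embeds in the Hölder space $C^\nu$. If $\tilde f\in\mathcal F$ agrees with $f$ near the origin, Taylor's theorem gives $|\tilde f(z)-f(z)|\le C''B_g|z|^\nu$. For large $C$ and $B_0$, it follows that $|\tilde f(x,Kx)|\le\rho_1|x|$ on $\mathcal V(\varrho^2/C^2)$. Hence $v(\tilde f(x,Kx))\le\rho_2^2v(x)$ there, which implies (2). ∎

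### A.2 Safe exploration

Both positive results rest on one continuation argument, in the spirit of the expansion proofs in [1, 7, 9]. It keeps the sets that are explored separate from the sets that are certified.

A *ladder* is an increasing family $(Z_c)_{0\le c\le c^*}$ of compact subsets of $\mathcal X\times\mathcal U$ with two properties:

- It is continuous in the Hausdorff metric, and $Z_0=\{(0,0)\}$.
- For $c<c'$, every pair in $Z_c$ is the last pair of a finite trajectory of $f$ that starts at the origin and has all its pairs in $Z_{c'}$.

We say that $(v,\pi)$ *fits* the ladder with constant $\gamma>0$ if the following hold for all $c\in[0,c^*]$.

- **(F1)** $v(f(z))\le c+\gamma/2$ for all $z\in Z_c$.
- **(F2)** $\mathcal V(c+\gamma)\subset\mathcal X$. Moreover, every $\tilde f\in\mathcal F$ with $|\tilde f-f|\le\gamma$ on $Z_c$ satisfies $v(\tilde f(x,\pi(x)))\le v(x)-\gamma$ on $\mathcal V(c+\gamma)\setminus\mathcal S_0$.

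**Lemma 1.** *If $(v,\pi)$ fits a ladder and $\pi\in\Pi$, then Algorithm 1 with target $c^*$ stops after finitely many steps.*

**Proof.** Each round is finite, because the backup policy drives the state to the origin. Suppose that there are infinitely many rounds. Let $D$ be the closure of the set consisting of $(0,0)$ and all visited pairs. By Hausdorff continuity, there is a largest $c\le c^*$ with $Z_c\subset D$.

By compactness, the data become uniformly dense near $Z_c$. Assumption 1 then shows that $\sup_{\tilde f\in\mathcal F_n}\sup_{Z_c}|\tilde f-f|$ tends to zero over the rounds. By (F2), $(v,c+\gamma,\pi)$ is eventually a certificate. Since the algorithm does not stop, $c+\gamma<c^*$, and the adopted level is eventually at least $c+3\gamma/4$.

Now use (F1), Assumption 1, and the uniform continuity of $v$ on compact sets. They give an $\eta>0$ such that, in all late rounds, every pair within distance $\eta$ of $Z_c$ passes the test in step 4. Choose $c<c'<c''\le c^*$ such that $Z_{c''}$ lies within distance $\eta/2$ of $Z_c$.

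Let $z\in Z_{c'}$, and take a finite trajectory in $Z_{c''}$ from the origin that ends with $z$. Along some subsequence of rounds, the proposed action sequences converge to the actions of this trajectory. The initial states converge to the origin by step 1. By continuity of $f$, the proposed pairs converge to those of the trajectory. They therefore eventually all pass the test and are visited. Thus $z\in D$, and $Z_{c'}\subset D$ contradicts the choice of $c$. ∎

### A.3 Round trips

**Lemma 2.** *Under Assumption 3, $J^+$ and $J^-$ are lower semicontinuous on $\mathbb R^q$ and continuous at every point of $\Omega$.*

**Proof.** By controllability, the $q$-step map has a surjective derivative in the actions at the origin. The implicit function theorem then gives $J^\pm(x)\to0$ as $x\to0$. Also, any sequence in $\mathcal X\times\mathcal U$ with summable cost converges to $(0,0)$, by compactness.

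For lower semicontinuity, let $x^i\to x$ with bounded costs, and take nearly optimal trajectories. For $J^+$, a diagonal subsequence converges to a trajectory from $x$, and Fatou's lemma applies. For $J^-$, index the trajectories backwards from their endpoints and pad them with $(0,0)$. The same argument gives a trajectory $(x_t)_{t\le0}$ that ends at $x$ and costs at most $\liminf J^-(x^i)$. As $t\to-\infty$, we have $x_t\to0$ and hence $J^-(x_t)\to0$. Thus $J^-(x)\le\liminf J^-(x^i)$.

In particular, $\min_{\partial\mathcal X}w>\bar c$. For $x\in\Omega$, trajectories to and from $x$ that are close enough to optimal therefore stay in the interior of $\mathcal X$.

Apply a long initial segment of the outgoing actions from a state near $x$. This ends near the origin at nearly the same cost, so $J^+$ is upper semicontinuous at $x$. Next, apply the incoming actions from all states of a small neighborhood of the origin. By openness, the endpoints cover a neighborhood of $x$, again at nearly the same cost. So $J^-$ is upper semicontinuous at $x$ as well. ∎

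It follows that $\Omega$ is compact, that $W$ is lower semicontinuous, and that the minimum in (3) is attained.

**Proof of Theorem 3.** *The ladder.* Put $Z_c=\{W\le c\}$ for $0\le c\le\bar c$. These sets are compact, and $Z_0=\{(0,0)\}$ because $W\ge r$. They are right-continuous in $c$, since they are nested and $\bigcap_{c'>c}Z_{c'}=Z_c$. They are left-continuous, since the absence of local minima makes $\{W<c\}$ dense in $Z_c$ for $c>0$.

Given $(x,u)\in Z_c$ and $c'>c$, take a trajectory from the origin to $x$ with cost below $J^-(x)+c'-c$. Each of its pairs lies on a round trip through $(x,u)$ with cost below $c'$, and so belongs to $Z_{c'}$. We have a ladder, which we use up to $c^*=\bar c-2\epsilon$.

*The function $\delta$.* Let $\beta_Z$ be the modulus of continuity of $c\mapsto Z_c$ on $[0,\bar c]$. Define

$$\beta_J(s)=\sup\big\{|J^+(x)-J^+(x')|+|J^-(x)-J^-(x')| : x\in\Omega,\ |x-x'|\le s\big\},$$

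$$\beta(s)=\beta_J\big(s+2L_f\beta_Z(s)\big).$$

The function $\beta$ is nondecreasing. By Lemma 2 and compactness, $\beta(s)\to0$ as $s\to0$.

Let $r_0>0$ be a lower bound for $r$ on $(\mathcal X\setminus\mathcal S_0)\times\mathcal U$. Put $j_k=kr_0/2$, and choose $N$ with $j_{N-1}\ge\bar c$. Starting from $\delta_N=\min\{\epsilon/2,r_0/4\}$, choose positive numbers $\delta_{N-1},\dots,\delta_1$ in turn such that

$$2\delta_k+\beta(2\delta_k)\le\delta_{k+1}.$$

Set $\delta_0=0$ and $\gamma=\delta_1<\epsilon$. Let $\delta$ interpolate the values $\delta(j_k)=\delta_k$ linearly and be constant beyond $j_N$.

Any $j\in[0,\bar c]$ lies in some $[j_{k-1},j_k]$ with $1\le k<N$. Then $\gamma\le\delta_k$, $\delta(j)\le\delta_k$, and $j+r_0\ge j_{k+1}$. Therefore

$$\delta(j+r_0)-\delta(j)\ge\gamma+\beta\big(\gamma+\delta(j)\big). \tag{6}$$

The slopes of $\delta$ lie in $[0,1/2]$. Thus $\phi(j)=j-\delta(j)$ is nonnegative, increasing and 1-Lipschitz, and $v=\min\{J^++\phi(J^-),\bar c-\epsilon\}$ vanishes exactly at the origin. It is constant outside $\Omega$, and

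$$|v(x)-v(x')|\le\beta_J(|x-x'|)\qquad\text{for }x\in\Omega. \tag{7}$$

Hence $v$ is continuous and is a Lyapunov function.

*The fit.* Let $\pi$ be optimal and $c\le c^*$. By (3), $v(f(z))\le W(z)\le c$ on $Z_c$, which gives (F1). On $\mathcal V(c+\gamma)$ the truncation in (4) is inactive and $w\le v+\epsilon<\bar c$. This set therefore lies in $\Omega\subset\mathcal X$.

Take $x\in\mathcal V(c+\gamma)\setminus\mathcal S_0$, and write $z=(x,\pi(x))$ and $j=J^-(x)$. Then $f(z)\in\Omega$ by (3). Moreover, $J^+(f(z))=J^+(x)-r(z)$ and $J^-(f(z))\le j+r(z)$. Since $\phi$ and $\delta$ are nondecreasing,

$$v(f(z))\le J^+(x)-r(z)+\phi(j+r(z))\le v(x)-\big(\delta(j+r_0)-\delta(j)\big). \tag{8}$$

Next, $W(z)=w(x)=v(x)+\delta(j)\le c+\gamma+\delta(j)$. So $z$ lies within distance $\beta_Z(\gamma+\delta(j))$ of $Z_c$. If $\tilde f\in\mathcal F$ satisfies $|\tilde f-f|\le\gamma$ on $Z_c$, then

$$|\tilde f(z)-f(z)|\le\gamma+2L_f\beta_Z\big(\gamma+\delta(j)\big).$$

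By (7), $v(\tilde f(z))\le v(f(z))+\beta(\gamma+\delta(j))$. Together with (8) and (6), this gives $v(\tilde f(z))\le v(x)-\gamma$, which is (F2).

Any Lyapunov function $v'$ with $\|v'-v\|_\infty\le\gamma/4$ consequently fits the same ladder with constant $\gamma/2$. By Lemma 1, the algorithm certifies $\{v'\le c^*\}$. This set contains $\{w\le\bar c-3\epsilon\}$. ∎

**Lemma 3.** *Let $f$ be $C^1$ near the origin with a controllable linearization, and let $\mathcal F=\mathcal F_{\rm Lip}(L)$ with $L\ge2\operatorname{Lip}(g)$ and $L>0$. Every state certified by a level-set learner lies within distance $2\operatorname{diam}(\mathcal X)/L$ of $\mathcal S_0\cup\{w<\infty\}$.*

**Proof.** Visited states are reachable from the origin in $\mathcal X$. The backup policy takes them arbitrarily close to the origin, where $J^+$ is finite, so they have finite $w$.

Let $d(x)$ be the distance to $\mathcal S_0\cup\{x_0,\dots,x_n\}$, and let $e$ be a unit vector. Both $f$ and $f+(L/2)d(x)e$ belong to $\mathcal F_n$. If $x\notin\mathcal S_0$ is certified at time $n$, both map $(x,\pi_n(x))$ into $\mathcal X$. Hence $(L/2)d(x)\le\operatorname{diam}(\mathcal X)$. ∎

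### A.4 Stability margins

**Proof of Theorem 4.** Let $\Lambda\ge1$ bound the Lipschitz constants of both changes of coordinates and of their inverses.

*(i).* Let $y_k(x)$ be the first coordinate of the block $\xi_k$, and let $e_k$ be the corresponding unit vector. Put $e_{\kappa+1}=e_1$. For $k<\kappa$ and every action, $y_{k+1}(f(x,u))=y_k(x)$.

Let $M=\max_{\mathcal S_0}|\xi|<R$. Since the learner certifies $\mathcal K$, there is a first time $n$ at which its level set $\mathcal V$ contains a state with $y_1>M$. Then $y_1(x_t)\le M$ for $t\le n$. By the shift structure and $x_0=0$, we have $y_k(x_t)\le M$ for all $k$ and all $t\le n$.

With $\ell=L/(2\Lambda^2)$, define

$$\tilde f_k(x,u)=T^{-1}\Big(T(f(x,u))+\ell\,\big(y_k(x)-M\big)_+\,e_{k+1}\Big),\qquad2\le k\le\kappa .$$

The map $\tilde f_k-h$ has Lipschitz constant at most $\Lambda^2(\operatorname{Lip}f+\ell)+\operatorname{Lip}h$, which is at most $L$ for large $L$. Each $\tilde f_k$ agrees with the data, so $\tilde f_k\in\mathcal F_n$.

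Let $m$ be the clearance at time $n$, and put $d_k=\max_{\mathcal V}y_k-M$. Whenever $d_k>0$, a maximizer of $y_k$ lies outside $\mathcal S_0$. By (2), every plausible model then maps it into $\mathcal V$ under $\pi_n$. We use this in three ways.

- We have $d_1>0$. Moving the true successor of a maximizer of $y_1$ by $(m/\Lambda)e_2$ in the coordinates $\xi$ keeps it in $\mathcal V$. Hence $d_2\ge d_1+m/\Lambda$.
- For $2\le k<\kappa$, applying $\tilde f_k$ at a maximizer of $y_k$ gives $d_{k+1}\ge(1+\ell)d_k$.
- At a maximizer of $y_\kappa$, the successors under $f$ and $\tilde f_\kappa$ both lie in $\mathcal X$. Hence $\ell d_\kappa\le\Lambda\operatorname{diam}(\mathcal X)$.

Together, these give $m\le\Lambda^2\operatorname{diam}(\mathcal X)\,\ell^{1-\kappa}$.

*(ii).* For $c\le c^*=R$, let $Z_c=\{|\xi|\le c,\ |\xi^+|\le c\}$. Since $|b|\le|\xi^+|$, these sets lie in $\mathcal X\times\mathcal U$. In the coordinates $(\xi,b)$ they are dilates of one compact set. The inputs $\xi_\kappa,\dots,\xi_1$, padded with zeros, lead from the origin to $\xi$ through states of norm at most $|\xi|$. So $(Z_c)$ is a ladder.

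Let $\pi$ be the Lipschitz policy defined by $b=0$, and let $\Pi=\{\pi\}$. Now put $\ell=16\Lambda^2L\ge2$. Set $\delta_1=0$ and $\delta_k=\ell^{\,k-\kappa-1}$ for $2\le k\le\kappa+1$. Define

$$v^2=\sum_{k=1}^\kappa(1-\delta_k)|\xi_k|^2,\qquad\sigma=|\xi|^2-v^2=\sum_{k=1}^\kappa\delta_k|\xi_k|^2 .$$

Then $v$ is $\Lambda$-Lipschitz in $x$, and $|\xi|/\sqrt2\le v\le|\xi|$. This gives (F1). For $\gamma\le R/3$, it also gives $\mathcal V(R+\gamma)\subset\{|\xi|\le2R\}\subset\mathcal X$, and $\pi$ is admissible on this set.

Let $x\ne0$ and $z=(x,\pi(x))$. We have $\delta_{\kappa+1}=1$ and $\delta_{k+1}-\delta_k\ge(\ell\delta_k+\delta_2)/4$, so

$$v(x)^2-v(f(z))^2\ge\sum_{k=1}^\kappa(\delta_{k+1}-\delta_k)|\xi_k|^2\ge\frac{\ell\sigma+\delta_2v(x)^2}{4}.$$

Dividing by $v(x)+v(f(z))\le2v(x)$ yields

$$v(x)-v(f(z))\ge2\Lambda^2L\,\frac{\sigma}{v(x)}+\frac{\delta_2v(x)}8. \tag{9}$$

If $v(x)\le c+\gamma$, then $(|\xi|-c)_+\le|\xi|-v(x)+\gamma\le\sigma/v(x)+\gamma$. Shrinking $\xi$ radially shows that $z$ lies within distance $\Lambda(\sigma/v(x)+\gamma)$ of $Z_c$. For $\tilde f\in\mathcal F$, the difference $\tilde f-f$ is $2L$-Lipschitz. If it is at most $\gamma$ on $Z_c$, then

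$$v(\tilde f(z))-v(f(z))\le2\Lambda^2L\,\frac{\sigma}{v(x)}+(\Lambda+2\Lambda^2L)\gamma .$$

The first term is absorbed by the first term of (9). Let $v_{\min}=\inf_{x\notin\mathcal S_0}v(x)>0$. Then (F2) holds once $(1+\Lambda+2\Lambda^2L)\gamma\le\delta_2v_{\min}/8$.

By Lemma 1, the algorithm certifies $\mathcal V(R)\supset\mathcal K$. By (9), each of its certificates has clearance at least $\delta_2v_{\min}/(8\Lambda)$, where $\delta_2=(16\Lambda^2L)^{1-\kappa}$. ∎

### A.5 Inverted pendulum

**Proof of Proposition 1.** *(i).* Let $c=\sqrt2\,\theta_{\max}^2$, and write

$$v_{\rm LQR}=\sqrt2\,\big(\theta+\omega/\sqrt2\big)^2+\big(1-1/\sqrt2\big)\omega^2=(\sqrt2-1)\theta^2+(\theta+\omega)^2 .$$

Suppose that $x\in\mathcal V(c)$ and $|\theta|\le\theta_{\max}$. The next angle is a convex combination of $\theta$ and $\theta+\omega/\sqrt2$, so the first expression gives $|\theta^+|\le\theta_{\max}$. The same bound holds for $x\in\mathcal S_0$, because $\mathcal S_0$ is invariant under $\pi_{\rm init}$ and $\theta^+$ does not depend on the action. Thus $|\theta_t|\le\theta_{\max}$ up to the first time with $c_n\ge c$.

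At that time, the model that adds $L(\theta-\theta_{\max})_+$ to the angle equation is still plausible. Put $\theta^*=\sqrt{2+\sqrt2}\,\theta_{\max}$. The state $x^*=(\theta^*,-\theta^*)$ lies outside $\mathcal S_0$ and has $v_{\rm LQR}(x^*)=c$. Under this model, its next angle is

$$(1-\Delta)\theta^*+L(\theta^*-\theta_{\max})\ge(1-\Delta+0.458L)\,\theta^*>\theta^* .$$

By the second expression, $v_{\rm LQR}$ increases at $x^*$ for every action. This contradicts (2), so the level $c$ is never reached.

*(ii).* The linearization is controllable. The Jacobian of $f(\cdot,u)$ has determinant $1-\Delta^2\cos\theta>0$, so this map is open.

Consider a trajectory in $\mathcal X$ that starts at the origin and has finite cost. Suppose that $\theta_t\le\bar\theta<\theta_{t+1}$ for some $t$. Then $\Delta\omega_t>\bar\theta-\theta_t\ge\sin\bar\theta-\sin\theta_t\ge0$, and so

$$\omega_{t+1}\ge\omega_t-\Delta(\sin\bar\theta-\sin\theta_t)>(1-\Delta^2)\omega_t>0 .$$

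From then on, $\omega$ cannot decrease while the state is in $\mathcal X$, so the trajectory leaves $\mathcal X$. This is a contradiction. By symmetry, $|\theta|\le\bar\theta$ throughout, and hence $|\omega|\le2\bar\theta/\Delta$. Thus $\{w<\infty\}$ lies in the interior of $\mathcal X$.

For $0<\lambda<1$, the scaled states $\lambda x_t$ form a trajectory with actions

$$u^\lambda=\lambda u+\lambda\sin\theta-\sin(\lambda\theta).$$

On $[0,\pi/2]$ we have $\lambda\sin\theta\le\sin(\lambda\theta)\le\sin\theta$. Hence $u^\lambda=\lambda u+(1-\lambda)u'$ with $|u'|\le|\sin\theta|\le\min\{\sin\bar\theta,|\theta|\}$. These actions are admissible, and convexity gives $(u^\lambda)^2\le\lambda u^2+(1-\lambda)\theta^2$.

Each stage cost is therefore multiplied by at most $1-\lambda+\lambda^2<1$. Taking the infimum over round trips through $(x,u)$ gives

$$W(\lambda x,u^\lambda)\le(1-\lambda+\lambda^2)\,W(x,u).$$

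Since $(\lambda x,u^\lambda)\to(x,u)$ as $\lambda\to1$, the function $W$ has no local minimum with a finite positive value. So Assumption 3 holds for all $\bar c$. By Lemma 2, $w$ is bounded on compact subsets of $\{w<\infty\}$, and Theorem 3 completes the proof. ∎
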